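# Quantifying information against a benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract**

A measure of information is valid if it is the ex post value of news in some decision problem. On a finite state space, Frankel and Kamenica characterize validity by Null-information, Positivity, and Order-invariance for every pair of signals. Their proof relies on a signal that reveals the state. We determine exactly which finite sets of benchmark signals can take its place when order is tested only against conditionally independent signals. We do so for unrestricted, bounded, and continuous measures. When expected information is continuous, it suffices to compare one fixed coin, whose bias differs across all states, with other coins. Without continuity, noisy signals are not enough, and we describe everything they let through: on full-support beliefs, expected information is order-invariant if and only if it is the expected reduction in a potential plus a state-dependent price. Finally, under two regularity conditions, a single coin serves as a benchmark on any countably generated probability space, for beliefs with densities bounded above and away from zero.

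JEL classification: D80, D83
Keywords: value of information, order-invariance, Bregman divergences, harmonic functions

## 1 Introduction

Imagine that someone hands us a formula that scores news by how it moves beliefs. How could we tell whether the score is the value of that news to some decision-maker? Frankel and Kamenica (2019), henceforth FK, call such a formula *valid* and provide a test. The score must vanish when beliefs stay put, it must never be negative, and the expected total score of two signals must not depend on which comes first.

The last requirement covers all pairs of signals, however precise and however correlated. FK's proof uses it for pairs in which one signal reveals the state. Many environments contain no such signal. Is it enough that order be irrelevant for ordinary noisy observations?

It is not. The largest ratio of posterior to prior probability, minus one, satisfies all three requirements on conditionally independent noisy signals, and it is not valid. We therefore fix a finite set of *benchmark* signals, require only that order be irrelevant between a benchmark and a conditionally independent signal with at most three realizations, and ask when FK's characterization survives. For finite state spaces the answer is as follows.

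| Measures considered | The characterization holds if and only if |
|---|---|
| Expected information is continuous | Any two states give some benchmark different distributions |
| Expected information is bounded | For every ordered pair of states, some benchmark realization is possible in the first and impossible in the second |
| No restriction | The benchmarks admit no *phantom*, a fictitious state defined in Section 3.2 |

The last row contains FK's theorem as the case of a fully revealing benchmark. The second row also characterizes all valid measures, since boundedness follows from validity. In the first row, even less needs to be checked. Take one coin whose bias differs across all states, however slightly. It is enough that order be irrelevant between this coin and other coins.

A second question is what noisy signals alone imply. We answer it for full-support beliefs, with no regularity assumption, and for arbitrary ex ante measures as well as ex post ones. Order is irrelevant for all conditionally independent noisy signals exactly when expected information is the sum of two terms. One is the expected reduction in a function of beliefs. The other is the expectation of a price that depends on the signal and the state but not on beliefs.

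Finally, because a benchmark need not reveal the state, the method extends to infinite state spaces. We obtain an exact criterion on an arbitrary probability space, for beliefs whose densities are bounded above and away from zero and for measures satisfying two regularity conditions.

The closest earlier result is FK's Theorem 1, whose proof already shows that the fully revealing signal is an adequate benchmark.¹ Ai et al. (2024) carry that argument to continuous parameters, keeping a fully informative signal. Other characterizations of Bregman divergences start from the optimality of the mean, or from a given potential, rather than from order.² In the literature on information costs, the two terms in our decomposition appear as separate models.³ Bloedel and Zhong (2021) relate the first to optimal sequential acquisition, in which signals can be split and chosen adaptively. Our axiom only permutes two given signals, and this is why the second term survives.

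---

¹ See their Lemma 2. Numbering refers to the December 2018 version. Our Lemmas 1 and 3 adapt their Propositions 5 and 6 and their Lemma 4.

² See Savage (1971), Banerjee et al. (2005), and Chodrow (2025).

³ The first is the uniformly posterior separable form of Caplin et al. (2022). The second includes costs that depend only on the experiment, as in Denti et al. (2022) and Pomatto et al. (2023).

## 2 Set-up

### 2.1 The informational environment

Until Section 5, the state space is $\Omega=\{1,\dots,n\}$ with $n\ge2$. Let $\Delta$ be the set of beliefs, $\delta_\omega$ the belief concentrated on $\omega$, and $K=\mathbb R^n_+$. Vectors are multiplied and divided coordinatewise, $\mathbf 1$ is the vector of ones, and $|x|=\sum_\omega x_\omega$.

A *signal* is a finite list $\alpha=(\ell_s)$ of vectors in $K$ that sum to $\mathbf 1$. Here $\ell_s(\omega)$ is the probability of realization $s$ in state $\omega$. A signal is *noisy* if all these probabilities are positive. A *coin* is a noisy signal with two realizations. The fully revealing signal is $\rho=(\delta_1,\dots,\delta_n)$. Throughout, signals are drawn independently conditional on the state.

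We extend each function $F$ on $\Delta$ to $K$ by $F(x)=|x|F(x/|x|)$ and $F(0)=0$. "Homogeneous" always means positively homogeneous of degree one. The expectation of $F$ at the posterior is then
$$T_\alpha F(q)=\sum_s F(\ell_s q).$$
The operators $T_\alpha$ commute and fix linear functions. They preserve nonnegativity, continuity, and boundedness on $\Delta$.

### 2.2 Decision problems

As in FK, a decision problem consists of an action set $A$ and a utility $u:A\times\Omega\to\mathbb R\cup\{-\infty\}$, with $0\cdot(-\infty)=0$. Some action has finite utility in every state, and every belief $q$ has an optimal action $a^*(q)$, possibly mixed. Write $U(q)=\max_a\mathbb E_q u(a,\omega)$. The *value of information* and the *cost of uncertainty* are
$$v(p,q)=U(p)-\mathbb E_p\,u(a^*(q),\omega),\qquad H(q)=\sum_\omega q_\omega U(\delta_\omega)-U(q).$$

### 2.3 Measures of information and order

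A *measure of information* is a real function $d(p,q)$, defined when $\operatorname{supp}p\subseteq\operatorname{supp}q$. It is *valid* if it is a value of information for some decision problem.

Put $D(y,x)=|y|\,d(y/|y|,x/|x|)$ and $D(0,x)=0$. The expected information in $\alpha$ is the homogeneous function
$$I_\alpha(x)=\sum_s D(\ell_s x,x).$$
Say that $\alpha$ and $\beta$ *commute* for $d$ if $I_\alpha+T_\alpha I_\beta=I_\beta+T_\beta I_\alpha$ at every prior. Equivalently,
$$(1-T_\beta)I_\alpha=(1-T_\alpha)I_\beta. \tag{1}$$
This is FK's Order-invariance for one conditionally independent pair.

**Example 1.** (Largest likelihood ratio) Let $d(p,q)=\max_{\omega\in\operatorname{supp}q}p_\omega/q_\omega-1$. This is nonnegative and vanishes at $p=q$. Moreover,
$$I_\alpha(q)=\sum_s\max_{\omega\in\operatorname{supp}q}\ell_s(\omega)-1.$$
Noisy signals do not change the support of a belief, so any two of them commute.

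Yet $d$ is not valid. For a valid measure and full-support $q,q'$, the difference $d(\cdot,q)-d(\cdot,q')$ is affine. Choose $q,q'$ so that $q/q'$ has a unique largest coordinate. Then $d(\cdot,q')$ is affine near $q$, while $d(\cdot,q)$ has a strict minimum at $q$.

## 3 Main results

Fix a finite nonempty set $B$ of signals, the *benchmarks*. We use the following properties, of which the first two are FK's.

- **Null-information** $d(q,q)=0$ for all $q$.
- **Positivity** $d(p,q)\ge0$ for all $(p,q)$.
- **$B$-invariance** Each benchmark commutes with each signal that has at most three realizations.
- **Boundedness** For each $\alpha$, the function $I_\alpha$ is bounded on $\Delta$.
- **Continuity** For each fixed number of realizations, $I_\alpha(q)$ is jointly continuous in $q$ and the likelihoods of $\alpha$.

Every valid measure has the first four properties. It has the fifth exactly when its cost of uncertainty is continuous, as is the case for bounded utilities and for Kullback–Leibler divergence. Continuity does not require $d$ itself to be continuous in the prior.

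### 3.1 Continuous measures

Say that $B$ is *separating* if, for any two distinct states, some benchmark has different distributions in the two.

**Theorem 1.** *Suppose $B$ is separating. A measure of information is valid, with a continuous cost of uncertainty, if and only if it satisfies Null-information, Positivity, and Continuity, and every coin commutes with every benchmark.*

*If $B$ is not separating, some invalid measure satisfies Null-information, Positivity, Continuity, and $B$-invariance.*

In particular, $B$ may be a single coin with $n$ distinct biases, all arbitrarily close to one half. The order condition then involves no signal that can rule out a state. Proofs are collected in Section 3.5.

### 3.2 Measures without continuity

Say that $B$ is *exclusive* if, for every ordered pair of distinct states $(\omega,\nu)$, some benchmark has a realization $m$ with $m(\omega)>0=m(\nu)$.

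A *phantom* for $B$ is a function $\chi:K\to\mathbb R_+$ such that

1. $\chi(xy)=\chi(x)\chi(y)$ for all $x,y$, and $\chi(t\mathbf 1)=t$ for all $t\ge0$;
2. $\sum_s\chi(m_s)=1$ for every benchmark $(m_s)$;
3. $\chi(\delta_\omega)=0$ for every $\omega$.

An actual state satisfies the first two conditions through $\chi(x)=x_\omega$. So a phantom assigns probabilities to sequences of benchmark realizations just as a state would, but it is none of the states.

**Theorem 2.**

*(a) Null-information, Positivity, and $B$-invariance characterize the valid measures if and only if $B$ has no phantom.*

*(b) Null-information, Positivity, Boundedness, and $B$-invariance characterize the valid measures if and only if $B$ is exclusive.*

Conditions 2 and 3 are incompatible when $\rho\in B$, so part (a) implies FK's Theorem 1.

### 3.3 Checking benchmarks

Whether $B$ is separating or exclusive can be read off the likelihoods. For a single benchmark, the same is true of phantoms.

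**Proposition 1.** *The set $\{\beta\}$ has no phantom if and only if it is separating and each likelihood vector of $\beta$ is constant on its support.*

Thus, with no regularity at all, one benchmark suffices exactly when it separates the states and its realizations do nothing but eliminate states. The proof is in the Appendix. Several benchmarks can succeed together where each fails alone.

**Example 2.** (Good news and bad news) Let $n=2$ and $\lambda,\lambda'\in(0,1)$. Let $B$ consist of
$$\big((\lambda,0),(1-\lambda,1)\big)\quad\text{and}\quad\big((0,\lambda'),(1,1-\lambda')\big).$$
Neither signal is exclusive alone, but the pair is, so Theorem 2(b) gives a characterization.

A phantom must vanish when $x_1x_2=0$. Elsewhere it has the form $x_2\exp\psi(\log(x_1/x_2))$ with $\psi$ additive. Writing $a=\log(1-\lambda)$ and $a'=\log(1-\lambda')$, condition 2 says that $\psi(a)=0$ and $\psi(a')=a'$. Such a $\psi$ exists exactly when $a/a'$ is irrational. Hence Boundedness can be dropped if and only if $a/a'$ is rational.

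### 3.4 Discussion

The three criteria have a common source. Order-invariance against a benchmark implies that $I_\alpha$ differs from an expected reduction in uncertainty by a function that is a martingale along repeated draws of the benchmark. This martingale vanishes at degenerate beliefs, and validity holds when it vanishes everywhere. For a continuous martingale, it is enough that beliefs approach certainty. For a bounded one, they must reach it. For an unrestricted one, we must also exclude value that escapes along ever less likely histories. A phantom describes such an escape.

Theorem 1 uses only two realizations, but Theorem 2 needs the third.

**Example 3.** (Three realizations) Let $n=3$ and $B=\{(\delta_j,\mathbf 1-\delta_j):j=1,2,3\}$. This set is exclusive. It has no phantom, since a phantom would equal one on three vectors whose product is zero.

Consider the problem of guessing the state for a unit prize, with uniform randomization at the uniform belief $q^\circ$. Its value of information has $v(p,q^\circ)=\max_\omega p_\omega-\frac13$. Change $v$ only at this prior, setting
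$$d(p,q^\circ)=\tfrac13-\min_\omega p_\omega=v(p,q^\circ)+\operatorname{median}(p-q^\circ).$$
The added term is odd and homogeneous in $p-q^\circ$, so it has mean zero under every signal with two realizations. Any two such signals therefore commute for $d$. Null-information, Positivity, and Boundedness also hold. But the added term is not affine, so $d$ is not valid.

### 3.5 Proof of Theorems 1 and 2

We start with what validity implies.

**Lemma 1.** *Let $d$ be valid with cost of uncertainty $H$. Then $I_\alpha=(1-T_\alpha)H$ for every $\alpha$, and $H=I_\rho$. All signals commute, and $d$ satisfies Null-information, Positivity, and Boundedness. It satisfies Continuity if and only if $H$ is continuous.*

*Proof.* Null-information and Positivity are immediate. The utility of $a^*(q)$ is finite on $\operatorname{supp}q$, and posteriors average to $q$. Hence $I_\alpha=T_\alpha U-U=(1-T_\alpha)H$. This gives (1), and it gives $I_\rho=H$ because $H(\delta_\omega)=0$.

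If $a_0$ has finite utility in every state, then $0\le H(q)\le\sum_\omega q_\omega[U(\delta_\omega)-u(a_0,\omega)]$. So $H$ is bounded, and $0\le I_\alpha\le H$. The last claim follows from the two formulas for $I_\alpha$ and $H$. ∎

**Lemma 2.** *Let $Y$ be $K$ or $(0,\infty)^n$, and let $\Phi:Y\to\mathbb R$ be homogeneous. Suppose $\sum_s\Phi(\ell_s)$ is the same for all signals with at most three realizations and likelihoods in $Y$. Then $\Phi$ is linear.*

*Proof.* Take $\ell,m\in Y$ and scale them so that $\ell+m\le\frac12\mathbf 1$. Comparing $(\ell,m,\mathbf 1-\ell-m)$ with $(\ell+m,\mathbf 1-\ell-m)$ shows that $\Phi$ is additive. An additive homogeneous function on $Y$ extends linearly to $Y-Y$. ∎

**Lemma 3.** *Let $d$ satisfy Null-information and Positivity. Suppose $H$ vanishes at degenerate beliefs and $I_\alpha=(1-T_\alpha)H$ for every $\alpha$ with at most three realizations. Then $d$ is valid, with cost of uncertainty $H$.*

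*Proof.* Fix $q$. Lemma 2 applies to $\Phi(\ell)=D(\ell q,q)+H(\ell q)$, whose sum over any such signal is $H(q)$. Thus $\Phi(\ell)=\sum_\omega\ell(\omega)\Phi(\delta_\omega)$. Taking $\ell=p/q$ on $\operatorname{supp}q$ gives
$$d(p,q)+H(p)=\sum_{\omega\in\operatorname{supp}q}p_\omega\,d(\delta_\omega,q).$$
Following FK, let $A=\Delta$, with $u(a,\omega)=-d(\delta_\omega,a)$ if $a_\omega>0$ and $u(a,\omega)=-\infty$ otherwise. Full-support actions have finite utility. At belief $p$, action $a$ earns $-H(p)-d(p,a)$ if $\operatorname{supp}p\subseteq\operatorname{supp}a$, and $-\infty$ otherwise. So $a^*(p)=p$ is optimal, $U=-H$, and the value of information is $d$. ∎

Call $h:\Delta\to\mathbb R$ a *residual* if it vanishes at degenerate beliefs and $T_\beta h=h$ for every $\beta\in B$. Let $\gamma_j=(\delta_j,\mathbf 1-\delta_j)$, and define the candidate cost of uncertainty
$$H=\sum_{j=1}^n T_{\gamma_1}\cdots T_{\gamma_{j-1}}I_{\gamma_j}. \tag{2}$$

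**Lemma 4.** *Let $d$ satisfy Null-information and Positivity, and suppose each benchmark commutes with each $\gamma_j$. Then the function (2) is nonnegative, vanishes at degenerate beliefs, and satisfies $(1-T_\beta)H=I_\beta$ for $\beta\in B$. If $\alpha$ commutes with every benchmark, then*
$$h_\alpha=I_\alpha-(1-T_\alpha)H$$
*is a residual.*

*Proof.* Every $I_\alpha$ is nonnegative and vanishes at degenerate beliefs, so the same holds for $H$. Also $T_{\gamma_1}\cdots T_{\gamma_n}=T_\rho$. By (1), the following sum telescopes:
$$(1-T_\beta)H=\sum_jT_{\gamma_1}\cdots T_{\gamma_{j-1}}(1-T_{\gamma_j})I_\beta=(1-T_\rho)I_\beta=I_\beta.$$
Using (1) again, $(1-T_\beta)h_\alpha=(1-T_\alpha)\big[I_\beta-(1-T_\beta)H\big]=0$. Finally, $h_\alpha(\delta_\omega)=0$. ∎

The next two Propositions connect residuals and counterexamples to the conditions on $B$. Part (iii) of the first adapts the extreme-point method associated with Choquet and Deny (1960).

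**Proposition 2.**

*(i) If $B$ is separating, every continuous residual is zero.*

*(ii) If $B$ is exclusive, every bounded residual is zero.*

*(iii) If $B$ has no phantom, every nonnegative residual is zero.*

*Proof.* (i) Among the maximizers of the residual $h$, choose $q$ with the largest Euclidean norm. Since $T_\beta h=h$, every posterior that a benchmark induces from $q$ with positive probability is also a maximizer. These posteriors average to $q$, so by strict convexity of the squared norm they all equal $q$. Thus every benchmark likelihood is constant on $\operatorname{supp}q$. Separation makes $q$ degenerate, and so $\max h=0$. The same argument applies to $-h$.

(ii) Let $\gamma$ consist of $n-1$ independent draws of each benchmark. In any state $\omega$, there is positive probability that the draws include, for each $\nu\ne\omega$, a realization impossible in $\nu$. Hence there is an $\varepsilon>0$ such that, from every prior, $\gamma$ leads to a degenerate posterior with probability at least $\varepsilon$. From $h=T_\gamma h$ we obtain $\sup_\Delta|h|\le(1-\varepsilon)\sup_\Delta|h|$.

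(iii) Let $h\ge0$ be a nonzero residual. We construct a phantom. Choose an inclusion-minimal set $E\subseteq\Omega$ such that $h(x^0)>0$ for some $x^0$ with support $E$. Then $E$ has at least two elements. Identify the vectors with support $E$ with the multiplicative group $X_E=(0,\infty)^E$.

For $\beta\in B$, let $\mathcal M_\beta$ list the restrictions to $E$ of those likelihoods of $\beta$ that are positive throughout $E$. The other realizations shrink the support. Minimality of $E$ therefore gives
$$h(x)=\sum_{m\in\mathcal M_\beta}h(mx)\qquad(x\in X_E,\ \beta\in B).$$

Let $\Gamma\subseteq X_E$ be the subgroup generated by the positive constant vectors and all the lists $\mathcal M_\beta$. Let $\mathcal C$ be the cone of homogeneous functions $g:\Gamma\to\mathbb R_+$ such that
$$g(y)=\sum_{m\in\mathcal M_\beta}g(my)\qquad(y\in\Gamma,\ \beta\in B).$$
It contains the nonzero function $g_0(y)=h(yx^0)$.

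Up to scaling, $\Gamma$ has at most countably many elements $y_i$. Choose weights $w_i>0$ so that $L(g)=\sum_iw_ig(y_i)$ satisfies $L(g_0)\le1$. The set $\{g\in\mathcal C:L(g)\le1\}$ is convex. It is compact under pointwise convergence, by Tychonoff's theorem and Fatou's lemma. By the Krein–Milman theorem it has a nonzero extreme point $g$, and necessarily $L(g)=1$.

Fix $m\in\mathcal M_\beta$. Both $g_1=g(m\,\cdot)$ and $g_2=g-g_1$ belong to $\mathcal C$. Also $g_1\ne0$, because multiplication by $m$ permutes $\Gamma$. If $g_2=0$, then $g_1=g$. Otherwise $g$ is a proper convex combination of $g_1/L(g_1)$ and $g_2/L(g_2)$, so $g_1=L(g_1)g$. In both cases $g(m\,\cdot)$ is a positive multiple of $g$.

It follows that $g(y\,\cdot)=\chi_0(y)g$ for all $y\in\Gamma$, where $\chi_0:\Gamma\to(0,\infty)$ is a homomorphism. It satisfies $\chi_0(t\mathbf 1)=t$ and $\sum_{m\in\mathcal M_\beta}\chi_0(m)=1$. Since the group $(0,\infty)$ is divisible, $\chi_0$ extends to a homomorphism on $X_E$. Set $\chi(x)=\chi_0(x|_E)$ if $x$ is positive throughout $E$, and $\chi(x)=0$ otherwise. Then $\chi$ is a phantom. ∎

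We record a fact about an arbitrary phantom $\chi$. On indicator vectors it takes the values zero and one, and the sets $S$ with $\chi(\mathbf 1_S)=1$ are closed under intersection. Call the smallest such set the *carrier* $E$ of $\chi$. It has at least two elements, since $\chi(0)=\chi(\delta_\omega)=0$. By multiplicativity, $\chi$ is homogeneous, depends only on $x|_E$, and vanishes unless $E\subseteq\operatorname{supp}x$.

**Proposition 3.** *If $B$ has a phantom $\chi$, there is an invalid measure that satisfies Null-information and Positivity and for which every signal commutes with every benchmark. This measure satisfies Boundedness if $\chi$ is bounded on $\Delta$, and Continuity if $\chi$ is continuous.*

*Proof.* Let $E$ be the carrier. Let $Z\subset\mathbb R^E_+$ be the union of the closed rays through the restrictions to $E$ of $\mathbf 1$, the vectors $\delta_\omega$, and all benchmark likelihoods. Let $\varphi(\ell)$ be the Euclidean distance from $\ell|_E$ to $Z$. This function is continuous, nonnegative, and homogeneous. There are finitely many rays and $E$ has at least two elements, so $\varphi(\ell^0)>0$ for some $\ell^0\in(0,1)^n$.

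Define $d(p,q)=\chi(q)\varphi(p/q)$ if $E\subseteq\operatorname{supp}q$, and $d(p,q)=0$ otherwise. Null-information and Positivity hold, and
$$I_\alpha=\Big(\sum_s\varphi(\ell_s)\Big)\chi.$$
This formula gives the claims about Boundedness and Continuity. For $\beta\in B$ we have $I_\beta=0$ and $T_\beta\chi=\chi$, so both sides of (1) vanish.

Finally, $I_\rho=0$. If $d$ were valid, Lemma 1 would force every $I_\alpha$ to vanish. This fails for $\alpha=(\ell^0,\mathbf 1-\ell^0)$. ∎

We can now assemble the two Theorems.

*Proof of Theorem 1.* Necessity of the properties follows from Lemma 1. For sufficiency, note that coins are dense among signals with two realizations. By Continuity, every such signal commutes with every benchmark. The function $H$ in (2) is continuous. Lemma 4 and Proposition 2(i) then give $I_\alpha=(1-T_\alpha)H$ for every $\alpha$ with two realizations.

Every split $q=\lambda p+(1-\lambda)p'$ with $0<\lambda<1$ is induced by such a signal: take the first likelihood to be $\lambda p/q$ on $\operatorname{supp}q$. Hence
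$$\lambda d(p,q)+(1-\lambda)d(p',q)=H(q)-\lambda H(p)-(1-\lambda)H(p'). \tag{3}$$
By Positivity, $H$ is concave. It is therefore differentiable, relative to $\Delta$, at a dense set of full-support beliefs.

Fix such a belief $q$, and put
$$b(p)=H(q)-H(p)+\nabla H(q)\cdot(p-q),\qquad g(p)=d(p,q)-b(p).$$
For $p\in\Delta$ and small $t>0$, the point $p_t=q-t(p-q)$ is a belief, and $q=(tp+p_t)/(1+t)$. Equation (3) gives
$$t\,g(p)+g(p_t)=0.$$
By Positivity, $g(p)\le b(p_t)/t$, which tends to zero as $t\downarrow0$. Thus $g\le0$ everywhere, and the last display forces $g=0$.

So $I_\alpha(q)=(1-T_\alpha)H(q)$ for every signal $\alpha$ at a dense set of priors. By Continuity this holds at all priors, and Lemma 3 applies.

If $B$ does not separate $\omega$ from $\nu$, then $\chi(x)=\sqrt{x_\omega x_\nu}$ is a continuous phantom. Proposition 3 supplies the counterexample. ∎

*Proof of Theorem 2.* By Lemma 1, valid measures have all the listed properties. Conversely, let $d$ satisfy Null-information, Positivity, and $B$-invariance. Define $H$ by (2), and let $\alpha$ have at most three realizations. By Lemma 3, it suffices to show that the residual $h_\alpha$ is zero.

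(a) Suppose $B$ has no phantom, and let $T=\prod_{\beta\in B}T_\beta$. Lemma 4 gives $0\le T_\beta H\le H$ for each benchmark. Therefore
$$0\le T^{N+1}H\le T_\beta T^NH\le T^NH.$$
The sequence $T^NH$ decreases pointwise. Each $T_\beta$ is a finite sum, so the limit is a nonnegative residual. By Proposition 2(iii), the limit is zero. Now
$$h_\alpha=T^Nh_\alpha=T^NI_\alpha-T^NH+T_\alpha T^NH\ge-T^NH.$$
Letting $N\to\infty$ shows that $h_\alpha\ge0$. A second application of Proposition 2(iii) gives $h_\alpha=0$. If $B$ has a phantom, Proposition 3 gives a counterexample.

(b) Under Boundedness, $H$ and $h_\alpha$ are bounded. If $B$ is exclusive, Proposition 2(ii) gives $h_\alpha=0$. If exclusivity fails at $(\omega,\nu)$, define $\chi(x)=x_\omega$ when $x_\nu>0$ and $\chi(x)=0$ otherwise. This is a phantom that is bounded on $\Delta$, and Proposition 3 applies. ∎

## 4 Noisy signals alone

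Example 1 shows that even all noisy pairs together do not imply validity. In this section we determine what they do imply. Beliefs have full support and signals are noisy.

An *ex ante measure* assigns a real number $C_\alpha(q)$ to each signal and prior. It need not be the expectation of an ex post measure.

**Theorem 3.** *Restrict attention to full-support beliefs and noisy signals.*

*(a) An ex ante measure satisfies $C_\alpha+T_\alpha C_\beta=C_\beta+T_\beta C_\alpha$ for all $\alpha,\beta$ if and only if there are real functions $H,k_1,\dots,k_n$ such that*
$$C_\alpha(q)=H(q)-T_\alpha H(q)+\sum_\omega q_\omega k_\omega(\alpha).$$

*(b) A measure of information satisfies Null-information and makes all signals commute if and only if*
$$d(p,q)=H(q)-H(p)+f(q)\cdot(p-q)+\sum_\omega q_\omega\varphi_\omega(p/q)$$
*for some real function $H$, some vector-valued function $f$, and some homogeneous functions $\varphi_\omega$ with $\varphi_\omega(\mathbf 1)=0$.*

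The Theorem assumes no regularity and asserts none for the representing functions. Its proof, which is in the Appendix, uses the axiom of choice.

We can read $k_\omega(\alpha)$ as the price of running $\alpha$ when the state is $\omega$. Such prices clearly add to the same expected total in either order. The content of the Theorem is that they are the only way in which an order-invariant measure can depart from the expected reduction of a potential. Example 1 is a pure price, with $H=0$, $f=0$, and $\varphi_\omega(\ell)=\max_\nu\ell(\nu)-\ell(\omega)$.

The result also bears on FK's model of buying information. Suppose a seller is paid $d(p,q)\ge0$ for each disclosure, with $d(q,q)=0$. FK show that if he can split and delay signals, only valid measures are incentive compatible. Suppose instead that he can only swap two conditionally independent noisy signals before observing them. Either order could be the prescribed one, so incentive compatibility requires indifference. The incentive-compatible payments are then exactly the nonnegative functions in part (b).

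## 5 Infinite state spaces

Let $(\Omega,\mathcal F,\mu)$ be any probability space. Let $X$ be the set of functions in $L^\infty(\mu)$ with positive essential infimum, and write $|x|=\int x\,d\mu$. A belief is a density $q\in X$ with $|q|=1$. A signal is a finite list in $X$ that sums to $\mathbf 1$, so all signals are noisy.

A decision problem has $u(a,\cdot)\in L^1(\mu)$ for every action, and an optimal action at every belief. Validity, $D$, $I_\alpha$, $T_\alpha$, and $B$-invariance are defined as before, with $B$ finite and nonempty. Call $d$ *regular* if it has the following two properties.

- **(R1)** $d(p_j,q)\to d(p,q)$ whenever the beliefs $p_j$ converge almost everywhere to the belief $p$ and lie between two fixed positive constants.
- **(R2)** For each $\alpha=(\ell_s)$, the function $I_\alpha$ is bounded on beliefs, and $I_\alpha(q_j)\to0$ whenever $\sum_s\operatorname{Var}_{q_j}(\ell_s)\to0$.

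The second says that a signal carries little information to someone who is nearly sure of its distribution.

The value of information in a problem with $|u|\le c$ is regular: $U$ is Lipschitz in $L^1$, and $I_\alpha(q)\le2c\sum_s\operatorname{Var}_q(\ell_s)^{1/2}$. Kullback–Leibler divergence is regular by dominated convergence and the bound $I_\alpha(q)\le\sum_s\operatorname{Var}_q(\ell_s)/\mathbb E_q\ell_s$.

Let $\mathcal G$ be the $\sigma$-algebra generated by the benchmark likelihoods. Say that $B$ *identifies the state* if $\mathcal G$ and $\mathcal F$ agree up to $\mu$-null sets.

**Theorem 4.** *If $B$ identifies the state, a regular measure is valid if and only if it satisfies Null-information, Positivity, and $B$-invariance. If $B$ does not identify the state, some regular invalid measure has all three properties.*

If $\mathcal F$ is generated by sets $A_1,A_2,\dots$, the single coin with bias $\frac14+\sum_{i\ge1}3^{-i}\mathbf 1_{A_i}$ identifies the state. On $[0,1]$ with its Borel sets, the bias $(1+\omega)/3$ will do.

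Degenerate beliefs are generally outside the domain of $d$ here, so neither FK's formula for uncertainty nor (2) is available. The proof in the Appendix instead shows directly that changing the prior changes $d(\cdot,q)$ by an affine function.

## 6 Appendix

### 6.1 Proof of Theorem 3

*Part (a).* If $C$ has the stated form, then $(1-T_\beta)C_\alpha=(1-T_\beta)(1-T_\alpha)H$, which is symmetric in $\alpha$ and $\beta$. We prove the converse in four steps.

**Step 1: The algebra of updates.** Let $X=(0,\infty)^n$, and let $V$ be the space of homogeneous real functions on $X$. Define $(S_\ell F)(x)=F(\ell x)$ for $\ell\in X$. Let $R$ be the real linear span of these operators. It is a commutative algebra with $S_\ell S_m=S_{\ell m}$, $S_{t\ell}=tS_\ell$, and $T_\alpha=\sum_sS_{\ell_s}$.

Each $F\in V$ defines a linear functional $r\mapsto(rF)(\mathbf 1)$ on $R$. Every linear functional $\lambda$ arises this way, from $F(\ell)=\lambda(S_\ell)$. The coordinate functions give algebra homomorphisms $\varepsilon_\omega:R\to\mathbb R$ with
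$$\varepsilon_\omega(S_\ell)=\ell(\omega),\qquad r\,x_\omega=\varepsilon_\omega(r)\,x_\omega.$$

Let $N$ be the linear span of the operators $1-T_\alpha$. By Lemma 2, if $(aF)(\mathbf 1)=0$ for all $a\in N$, then $F$ is linear. So the functionals that vanish on $N$ are exactly the linear combinations of the $\varepsilon_\omega$. Hence $N=\bigcap_\omega\ker\varepsilon_\omega$, and in particular $N$ is an ideal.

**Step 2: The defect.** Choose a basis of $N$ consisting of operators $1-T_\gamma$. Define a linear map $c:N\to V$ by $c(1-T_\gamma)=C_\gamma$ on this basis. The hypothesis gives
$$a\,c(b)=b\,c(a)\qquad(a,b\in N).$$
For any signal $\alpha$, it also shows that each basis element annihilates $C_\alpha-c(1-T_\alpha)$. This difference is therefore a linear function. It remains to find $H\in V$ such that $c(a)-aH$ is a linear function for each $a\in N$.

For $r\in R$ and $a,b\in N$,
$$b\,[c(ra)-r\,c(a)]=ra\,c(b)-ra\,c(b)=0.$$
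The bracket is thus a linear function, and we can write
$$c(ra)-r\,c(a)=\sum_\omega W_\omega(r,a)\,x_\omega$$
with $W_\omega:R\times N\to\mathbb R$ bilinear.

Fix $\omega$, drop it as a subscript on $W$ and $\varepsilon$, and let $M=\ker\varepsilon$. The definition gives $W(1,a)=0$. It also gives
$$W(a,b)=W(b,a)\quad(a,b\in N),\qquad W(rs,a)=W(r,sa)+\varepsilon(r)W(s,a).$$
In particular,
$$W(rs,a)=W(r,sa)\qquad(r\in M,\ s\in R,\ a\in N). \tag{4}$$

**Step 3: The defect comes from a price.** We claim that there is a linear $k:N\to\mathbb R$ with
$$W(r,a)=k(ra)-\varepsilon(r)k(a)\qquad(r\in R,\ a\in N). \tag{5}$$

Since $X$ spans $\mathbb R^n$, there is an $e\in R$ with $\varepsilon_\omega(e)=1$ and $\varepsilon_\nu(e)=0$ for $\nu\ne\omega$. Then $eM\subseteq N$. On $M\times M$ define $P(r,s)=W(er,es)$. This form is symmetric, and (4) gives $P(tr,s)=P(r,ts)$ for $t\in R$.

Let $G$ be the abelian group $\{S_\ell:\ell(\omega)=1\}$, and put $\sigma(g,h)=P(g-1,h-1)$. Then $\sigma$ is symmetric and $\sigma(1,h)=0$. For $g,h,j\in G$,
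$$\sigma(gh,j)-\sigma(h,j)=P(h(g-1),j-1)=P(g-1,h(j-1))=\sigma(g,hj)-\sigma(g,h).$$
So $\sigma$ is a symmetric cocycle. Such cocycles are known to be coboundaries (see Jessen et al. 1968), and we recall the argument.

The rule $(t,g)(t',h)=(t+t'+\sigma(g,h),gh)$ makes $\mathbb R\times G$ an abelian group. Its subgroup $\mathbb R\times\{1\}$ is divisible, so there is a homomorphism $\pi:\mathbb R\times G\to\mathbb R$ with $\pi(t,1)=t$. Setting $\kappa(g)=-\pi(0,g)$ gives
$$\sigma(g,h)=\kappa(gh)-\kappa(g)-\kappa(h),\qquad\kappa(1)=0.$$

The homogeneous function $\ell\mapsto\ell(\omega)\,\kappa(S_{\ell/\ell(\omega)})$ extends $\kappa$ to a linear functional on $R$, by Step 1. The elements $g-1$ span $M$. Hence $P(r,s)=\kappa(rs)$ on $M\times M$.

Now let $r\in M$ and $a\in N$. By (4),
$$\kappa(ra)=W(er,ea)=W(r,e^2a).$$
Since $e^2-1\in M$, two more applications of (4) give
$$W(r,e^2a)-W(r,a)=W\big(r(e^2-1),a\big)=W(e^2-1,ra).$$
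Thus $W(r,a)=k(ra)$, where $k(b)=\kappa(b)-W(e^2-1,b)$ for $b\in N$. For general $r\in R$, apply this to $r-\varepsilon(r)\in M$ and use $W(1,a)=0$. This proves (5).

**Step 4: The potential.** Let $k_\omega$ be the functional from Step 3 for state $\omega$. Set $\tilde c(a)=c(a)-\sum_\omega k_\omega(a)x_\omega$. By (5), $\tilde c(ra)=r\,\tilde c(a)$ for all $r\in R$ and $a\in N$.

Extend the functional $a\mapsto\tilde c(a)(\mathbf 1)$ from $N$ to $R$, and let $H\in V$ represent the extension. For $x\in X$ and $a\in N$,
$$\tilde c(a)(x)=\tilde c(S_xa)(\mathbf 1)=(S_xaH)(\mathbf 1)=(aH)(x).$$
So $c(a)-aH$ is linear, as required.

*Part (b).* A measure of the stated form satisfies Null-information. Its expected information has the form in (a), with $k_\omega(\alpha)=\sum_s\varphi_\omega(\ell_s)$, so all signals commute.

Conversely, apply (a) to $C_\alpha=I_\alpha$, and put $Q(\ell,x)=D(\ell x,x)+H(\ell x)$. Then
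$$\sum_sQ(\ell_s,x)=H(x)+\sum_\omega x_\omega k_\omega(\alpha).$$
Choose a basis $x^1,\dots,x^n\in X$ of $\mathbb R^n$, and write $x=\sum_jb_j(x)x^j$. Define homogeneous functions $\varphi_\omega$ by
$$\sum_\omega x_\omega\varphi_\omega(\ell)=\sum_jb_j(x)\,Q(\ell,x^j).$$

For fixed $q$, let $\Phi(\ell)=Q(\ell,q)-\sum_\omega q_\omega\varphi_\omega(\ell)$. Its sum over any signal is $H(q)-\sum_jb_j(q)H(x^j)$, so $\Phi$ is linear by Lemma 2. It stays linear if we replace $\varphi_\omega(\ell)$ by $\varphi_\omega(\ell)-\varphi_\omega(\mathbf 1)\ell(\omega)$. We may therefore assume $\varphi_\omega(\mathbf 1)=0$.

Write $\Phi(\ell)=f(q)\cdot(\ell q)$ and take $\ell=p/q$:
$$d(p,q)=-H(p)+f(q)\cdot p+\sum_\omega q_\omega\varphi_\omega(p/q).$$
Null-information gives $f(q)\cdot q=H(q)$, which completes the proof. ∎

### 6.2 Proof of Theorem 4

A valid measure satisfies Null-information and Positivity. It has $I_\alpha=T_\alpha U-U$, so all signals commute.

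Conversely, suppose $B$ identifies the state and $d$ is regular and has the three properties. Let $T=\prod_{\beta\in B}T_\beta$ and $(S_\ell F)(x)=F(\ell x)$.

**Step 1: Repeated benchmarks exhaust every signal.** We show that $T^NI_\alpha\to0$ pointwise for each $\alpha=(\ell_s)$.

Draw $\omega$ from $q$. Then observe conditionally independent rounds, each consisting of one draw of every benchmark, and let $q_N$ be the posterior after $N$ rounds. We follow Doob's (1949) consistency argument. By the strong law of large numbers, each benchmark likelihood $m(\omega)$ is almost surely the limit of an empirical frequency. By identification, each $\ell_s(\omega)$ is then almost surely a measurable function of the infinite sequence of observations.

Martingale convergence gives $\mathbb E\operatorname{Var}_{q_N}(\ell_s)\to0$. By (R2), $I_\alpha(q_N)$ is bounded and tends to zero in probability. Hence $T^NI_\alpha(q)=\mathbb E\,I_\alpha(q_N)\to0$.

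**Step 2: Changing the prior adds a linear function.** For $\ell,m\in X$, define
$$J_{\ell,m}(x)=D(\ell x,x)+D(mx,x)-D((\ell+m)x,x).$$
If $\ell+m\le\frac12$, this equals $I_\alpha-I_{\alpha'}$ for $\alpha=(\ell,m,\mathbf 1-\ell-m)$ and $\alpha'=(\ell+m,\mathbf 1-\ell-m)$. Step 1 and (1) then give
$$T^NJ_{\ell,m}\to0,\qquad(1-T_\beta)J_{\ell,m}=(S_{\ell+m}-S_\ell-S_m)I_\beta\quad(\beta\in B).$$
By scaling, both statements hold for all $\ell,m\in X$.

Fix a belief $q$, and let $Z=J_{q\ell,qm}-S_qJ_{\ell,m}$. The second statement gives $T_\beta Z=Z$ for each benchmark. The first then gives $Z=T^NZ\to0$. The equation $Z(\mathbf 1)=0$, for all $\ell$ and $m$, says that
$$L_q(y)=D(y,\mathbf 1)-D(y,q)$$
is additive on $X$. Being homogeneous, it extends to a linear functional on $X-X=L^\infty(\mu)$.

**Step 3: The decision problem.** If $|f_j|\le1$ and $f_j\to0$ almost everywhere, (R1) gives
$$L_q(f_j)=L_q(2+f_j)-L_q(2)\to0.$$
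So $S\mapsto L_q(\mathbf 1_S)$ is a finite signed measure that vanishes on null sets. Let $u(q,\cdot)\in L^1(\mu)$ be its density. Approximating by simple functions gives $L_q(f)=\int f\,u(q,\cdot)\,d\mu$ for all bounded $f$.

Take the actions to be the beliefs. Then
$$\mathbb E_p\,u(q,\omega)=d(p,\mathbf 1)-d(p,q).$$
By Null-information and Positivity, action $p$ is optimal at belief $p$. The value of information is $d$.

**Step 4: Identification is necessary.** Suppose $B$ does not identify the state. For $x\in X$, write $\mathbb E_x[f\mid\mathcal G]=\mathbb E_\mu[fx\mid\mathcal G]/\mathbb E_\mu[x\mid\mathcal G]$. Define
$$d(p,q)=\mathbb E_q\big|\,p/q-\mathbb E_q[p/q\mid\mathcal G]\,\big|.$$
Null-information, Positivity, and (R1) hold, and
$$I_\alpha(x)=\sum_s\int\big|\ell_s-\mathbb E_x[\ell_s\mid\mathcal G]\big|\,x\,d\mu.$$
At a belief $q$, this is at most $\sum_s\operatorname{Var}_q(\ell_s)^{1/2}$, which gives (R2).

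Benchmark likelihoods are $\mathcal G$-measurable, so $I_\beta=0$. Multiplying $x$ by one of them does not change $\mathbb E_x[\,\cdot\mid\mathcal G]$, so $T_\beta I_\alpha=I_\alpha$. Thus (1) holds.

Choose $S\in\mathcal F$ that is not almost everywhere equal to a set in $\mathcal G$. Then $f=\mathbf 1_S-\mathbb E_\mu[\mathbf 1_S\mid\mathcal G]$ is nonzero. For $|t|\le\frac12$, the densities $q_t=1+tf$ are beliefs, and $d(q_t,q_s)=|t-s|\,\|f\|_1$. Hence $d(q_t,q_0)-d(q_t,q_{1/4})$ is not affine in $t$, and $d$ is not valid. ∎

### 6.3 Additional proofs

*Proof of Proposition 1.* Suppose $\beta$ is separating and each of its likelihoods is constant on its support. Suppose also that $\chi$ is a phantom, with carrier $E$.

If a likelihood $m$ of $\beta$ is not positive throughout $E$, then $\chi(m)=0$. Otherwise $m$ equals a constant $c_m$ on $E$, and $\chi(m)=c_m$. These constants sum to one, so all the other likelihoods vanish on $E$. Then $\beta$ has the same distribution in every state of $E$, which contradicts separation.

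Conversely, if $\beta$ does not separate $\omega$ from $\nu$, then $\sqrt{x_\omega x_\nu}$ is a phantom. Suppose instead that some likelihood has $0<m(\omega)<m(\nu)$. Let
$$\Lambda(\theta)=\sum_s m_s(\omega)^{1-\theta}m_s(\nu)^\theta,$$
where the sum runs over the realizations that are possible in both states. This function is continuous, $\Lambda(0)\le1$, and $\Lambda(\theta)\to\infty$ as $\theta\to\infty$. Choose $\theta$ with $\Lambda(\theta)=1$. The function equal to $x_\omega^{1-\theta}x_\nu^\theta$ when $x_\omega x_\nu>0$, and to zero otherwise, is a phantom. ∎
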